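# Finite-Valued Continuous Resolvents of Prox-Regular Functions on $\mathbb R^n$ Are Lipschitz, with at Most $2n$ Exceptions

Claude

*Autonomous unpublished manuscript*

For a large prox-parameter $r$, the proximal mapping of a prox-regular function is a rescaled resolvent $(T+rI)^{-1}$ of a localization $T$ of its subdifferential. We study this resolvent on $\mathbb R^n$ for every real $r$, when its values may be saddle points and need not be unique. Near a given point of the graph of $T$, we show that there are at most $2n$ values of $r$ for which the resolvent is finite-valued and inner semicontinuous without being Lipschitz continuous. The bound is attained. There are no exceptions when these two properties hold on common neighborhoods for an open interval of parameters. We also compute the Lipschitz modulus exactly.

The same results hold at a limiting subgradient for the Clarke subdifferential of a locally Lipschitz function, provided its graph is locally a topological $n$-manifold. This covers all $\mathcal C^1$ functions. They fail for the limiting subdifferential of a general lower semicontinuous function.

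*Keywords:* Prox-regular, proximal mapping, resolvent, Aubin property, inner semicontinuity, critical groups, sensitivity analysis

*Mathematics Subject Classification:* Primary 49J53, 49J52; Secondary 58E05, 90C31

## 1. Introduction

To a proper lsc function $f:\mathbb R^n\to\overline{\mathbb R}$ and a *prox-parameter* $r>0$ one attaches the *Moreau envelope* and the *proximal mapping*

$$e_rf(y)=\inf_x\Big\{f(x)+\frac r2|x-y|^2\Big\},\qquad P_rf(y)=\operatorname*{argmin}_x\Big\{f(x)+\frac r2|x-y|^2\Big\}.$$

Write $\partial f$ for the limiting subdifferential, and fix $\bar v\in\partial f(\bar x)$. The *$f$-attentive $\epsilon$-localization* $T$ of $\partial f$ retains the pairs $(x,v)\in\operatorname{gph}\partial f$ for which $|x-\bar x|$, $|v-\bar v|$ and $|f(x)-f(\bar x)|$ are less than $\epsilon$. The function is *prox-regular* at $\bar x$ for $\bar v$ if, for some $\epsilon$ and $c$, these pairs satisfy

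$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac c2|x'-x|^2\quad\text{whenever }|x'-\bar x|<\epsilon .$$

Poliquin and Rockafellar [14, Thm. 4.4] showed that if $f$ is prox-regular and prox-bounded, then for a suitable $T$ and all large $\rho$,

$$P_\rho f=(I+\rho^{-1}T)^{-1}\quad\text{and}\quad\nabla e_\rho f=\rho(I-P_\rho f)\quad\text{near }\bar x+\bar v/\rho, \tag{1}$$

and these mappings are single-valued and Lipschitz continuous there. See also [16, Prop. 13.37]. Prox-boundedness can always be arranged by adding the indicator of a small closed ball about $\bar x$.

Hare and Poliquin [10, Thm. 2.3] found a converse. If $(I+\rho^{-1}T)^{-1}$ is merely single-valued near $\bar x+\bar v/\rho$ for all large $\rho$, and $P_\rho f(\bar x+\bar v/\rho)=\bar x$, then $f$ is prox-regular. A qualitative property of the resolvent thus forces a Lipschitz estimate. They also asked whether their continuity conditions $(B)$ on $P_\rho f$ imply their Lipschitz conditions $(A)$.

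In this paper we answer the corresponding question for the resolvent

$$S_r=(T+rI)^{-1},\qquad r\in\mathbb R .$$

The set $S_r(w)$ consists of stationary points of $f+\frac r2|\cdot|^2-\langle w,\cdot\rangle$, and $S_0$ is the solution mapping of the tilted problem. Once $r$ is not large, these points need not be minimizers, so arguments based on (1) no longer apply directly. Even a Lipschitz continuous resolvent can have several branches.

We work in either of two settings, always with $\bar v\in\partial f(\bar x)$.

- **(P)** $f$ is prox-regular at $\bar x$ for $\bar v$, and $T$ is as in (1).
- **(L)** $f$ is locally Lipschitz, $T=\bar\partial f$ is its Clarke subdifferential, and $\operatorname{gph}T$ is a topological $n$-manifold near $(\bar x,\bar v)$.

Every $\mathcal C^1$ function satisfies (L). We compare two conditions.

- **$(B_r)$** There are open neighborhoods $V$ of $\bar x$ and $W$ of $\bar v+r\bar x$ such that $w\mapsto S_r(w)\cap V$ is finite-valued and inner semicontinuous on $W$.
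- **$(A_r)$** The neighborhoods can be chosen so that this mapping also has nonempty values and is Lipschitz continuous for the Hausdorff distance.

Condition $(B_r)$ says only that the nearby stationary points are finite in number and that none disappears under a small tilt. Our main result, Theorem 3.3, states that under (P) or (L), *$(B_r)$ implies $(A_r)$ for all but at most $2n$ values of $r$*. In particular, outside those values local uniqueness implies strong metric regularity, at saddle points as well as at minimizers.

The closest earlier result of this kind is due to Dontchev and Rockafellar [7]. For linear variational inequalities over polyhedra, they showed that lower semicontinuity, the Aubin property and strong regularity coincide. Beyond polyhedra the last two properties differ, even for convex semialgebraic constraints; see the example of Ma and Sun discussed by Ouyang and Milzarek [13]. Corollary 3.5 shows that for semialgebraic prox-regular functions the first two still agree, except for finitely many $r$. Kojima's strong stability [12] and the radius theorem of [6] use perturbations ranging over a whole space of matrices, whereas we vary only the scalar $r$. Another antecedent is the fact that classical solutions of uniformly convex Hamilton–Jacobi equations have locally Lipschitz gradients [3].

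In Section 2 we attach an index in $\{0,\dots,n\}$ to each parameter satisfying $(B_r)$. Here we follow Guerra and Tione [9], who extended a theorem of Ball [1] by showing that critical groups are constant when a gradient is locally injective. They combined this with the fact that a branch set does not separate. Our comparison of two different parameters, Lemma 2.4, is modeled on the Fourier–Sato transform of [11].

In Section 3 we show that the resolvent is Lipschitz continuous strictly between any two parameters with the same index. This gives the main theorem, and examples show its limits. Section 4 treats simultaneous perturbations of the function, the prox-parameter and the tilt.

We do not know whether finiteness can be omitted from $(B_r)$ outside the semialgebraic case. In particular, we do not settle the conjecture in [8] that metric regularity at a local minimizer implies strong metric regularity.

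## 2. Critical Groups and the Index of a Resolvent

We first collect the topological facts we need. A mapping is *discrete* if its fibers are discrete. We write $H^*$ for Alexander–Spanier cohomology with coefficients in $\mathbb Z_2$, and $H_c^*$ for its version with compact supports. The open ball of radius $\sigma$ about $0$ is $B_\sigma$.

**Proposition 2.1 (Known facts).** *Let $\Omega\subset\mathbb R^n$ be open and connected, and let $F:\Omega\to\mathbb R^n$ be continuous, discrete and open.*

(a) *The set $\Sigma$ where $F$ is not a local homeomorphism does not disconnect $\Omega$, the set $F(\Sigma)$ has empty interior, and the local degree of $F$ is nowhere zero* [4], [18].

(b) *For each $z\in\Omega$ and all $z'$ near $z$, there is a path $\gamma$ in $\Omega$ from $z$ to $z'$ with $F(\gamma(s))=(1-s)F(z)+sF(z')$* (lift the segment starting from $z'$; [15, Sec. II.3]).

*Let $X$ be a locally compact metric space* (see [2, Ch. II, IV], [17, Ch. 6]).

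(c) *If $Y\subset X$ is closed, there is an exact sequence*
$$\cdots\to H_c^j(X\setminus Y)\to H^j_c(X)\to H^j_c(Y)\to H_c^{j+1}(X\setminus Y)\to\cdots,$$
*natural under extension from open subsets. If $X$ is compact, then $H^*(X,Y)=H_c^*(X\setminus Y)$. If $X\subset\mathbb R^n$, then $H_c^j(X)=0$ for $j>n$.*

(d) *If $W'\subset W\subset\mathbb R^n$ are nonempty, open and convex, then $H_c^{n+j}(X\times W)\cong H_c^j(X)$, and the extension $H^*_c(X\times W')\to H_c^*(X\times W)$ is an isomorphism.*

(e) *(Leray) If the fibers of a continuous mapping $X\to\mathbb R^n$ have $H_c^j=0$ for all $j>k$, then $H_c^j(X)=0$ for $j>n+k$. If they have $H_c^*=0$, then $H_c^*(X)=0$.*

For a locally Lipschitz function $\theta$, a point $y$ is *critical* if $0\in\bar\partial\theta(y)$. Put $\theta^\tau=\{\theta\le\tau\}$. The *critical groups* at $y$ are

$$C^j(\theta,y)=H^j(N,N\setminus\{y\}),\qquad N=\theta^{\theta(y)}\cap(y+\bar B_\delta).$$

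By excision they do not depend on $\delta$. The *index* $\operatorname{ind}(\theta,y)$ is the largest $j$ with $C^j(\theta,y)\ne0$, or $-1$ if all the groups vanish.

The next lemma is standard Morse theory; compare [5].

**Lemma 2.2 (Passing a level).** *Let $\theta:\mathbb R^n\to\mathbb R$ be locally Lipschitz with compact sublevel sets. Let $\tau<\tau'$, and suppose the set $K$ of critical points in $\{\tau\le\theta\le\tau'\}$ is finite.*

(a) *If no critical value lies in $(\tau,\tau']$, then $H^*(\theta^{\tau'},\theta^\tau)=0$.*

(b) *If $K\subset\{\theta=\tau'\}$, then restriction gives an isomorphism*
$$\bigoplus_{y\in K}C^*(\theta,y)=H^*(\theta^{\tau'},\theta^{\tau'}\setminus K)\to H^*(\theta^{\tau'},\theta^\tau).$$

(c) *If all points of $K$ have index at most $k$, then $H^j(\theta^{\tau'},\theta^\tau)=0$ for $j>k$.*

**Proof.** Off the critical set, a partition of unity gives a smooth vector field $\xi$ with $\langle v,\xi(y)\rangle\le-1$ for all $v\in\bar\partial\theta(y)$. Along its flow, $\theta$ decreases at rate at least one.

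In (a), the flow identifies $\{\tau<\theta\le\tau'\}$ with $\{\theta=\tau'\}\times(\tau,\tau']$, which has $H_c^*=0$. In (b), it gives a deformation retraction of $\theta^{\tau'}\setminus K$ onto $\theta^\tau$. Part (c) follows by subdividing $[\tau,\tau']$ and using the exact sequences of triples. □

**Lemma 2.3 (Local model).** *Let $0$ be an isolated critical point of a locally Lipschitz function $\varphi$ with $\varphi(0)=0$. There are $\epsilon>0$ and a locally Lipschitz function $\hat\varphi$ on $\mathbb R^n$, with compact sublevel sets and equal to $\varphi$ near $0$, whose only critical point in $\{|\hat\varphi|\le\epsilon\}$ is $0$.*

*Put $X_\pm=\hat\varphi^{\pm\epsilon}$. Take $\sigma>0$ so small that $\hat\varphi=\varphi$ and $|\varphi|<\epsilon/2$ on $\bar B_{2\sigma}$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $B_{2\sigma}$, and equal to $1$ near $\bar B_\sigma$. Then $H^*(X_+,X_-)\cong C^*(\varphi,0)$, and the following hold for all $p$ small in $\mathcal C^1(\bar B_{2\sigma})$.*

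(a) *The function $\theta=\hat\varphi+\chi p$ has $\theta^{\pm\epsilon}=X_\pm$. Its critical points in $\{|\theta|\le\epsilon\}$ are those of $\varphi+p$ in $\bar B_\sigma$, and they tend to $0$ as $p\to0$.*

(b) *If there are no such points, then $\operatorname{ind}(\varphi,0)=-1$. If they form a nonempty finite set and all have index $k$, then $\operatorname{ind}(\varphi,0)=k$.*

**Proof.** Choose $\delta$ so that $0$ is the only critical point in $\bar B_{4\delta}$. Let $\tilde\varphi$ be a smooth function with compact sublevel sets that agrees on $\bar B_{3\delta}$ with a mollification of $\varphi$, and let $c$ be a regular value of $\tilde\varphi$. Let $\zeta$ be a smooth cutoff equal to $0$ on $B_\delta$ and to $1$ outside $B_{2\delta}$. Set

$$\hat\varphi=(1-\zeta)\varphi+\zeta(\tilde\varphi-c).$$

Take a field $\xi$ for $\varphi$ as in the preceding proof. If the mollification is fine and $c$ is small, which Sard's theorem permits, then $\langle v,\xi(y)\rangle\le-1/2$ for $v\in\bar\partial\hat\varphi(y)$ and $\delta\le|y|\le3\delta$. Hence $0$ is the only critical point of $\hat\varphi$ at level $0$, and compactness gives $\epsilon$. Lemma 2.2 identifies $H^*(X_+,X_-)$.

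Part (a) holds because $\operatorname{dist}(0,\bar\partial\varphi(y))$ has a positive lower bound on each compact subset of $\bar B_{2\sigma}\setminus\{0\}$.

The first claim in (b) is Lemma 2.2(a). For the second, Lemma 2.2(c) gives $\operatorname{ind}(\varphi,0)\le k$. Suppose $k\ge0$, and let $\tau$ be the lowest critical value of $\theta$ in $(-\epsilon,\epsilon)$. Since $H^{k+1}(X_+,\theta^\tau)=0$, the group $H^k(X_+,X_-)$ maps onto $H^k(\theta^\tau,X_-)$. The latter is nonzero by Lemma 2.2(b). □

The following lemma is the key step. It converts an equality of indices into a quadratic estimate.

**Lemma 2.4 (Raising the prox-parameter).** *In the setting of Lemma 2.3, suppose that for all small $w$ the critical points of $\varphi-\langle w,\cdot\rangle$ in $\bar B_\sigma$ are finite in number and have index at most $k$. Let $t>0$, and suppose $0$ is an isolated critical point or a strict local minimizer of $\psi=\varphi+\frac t2|\cdot|^2$. Then $\operatorname{ind}(\psi,0)\le k$.*

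*If $\operatorname{ind}(\psi,0)=k\ge0$, then for every small $w$ some critical point $y\in\bar B_\sigma$ of $\varphi-\langle w,\cdot\rangle$ satisfies*

$$\varphi(y)-\langle w,y\rangle\le\frac{|w|^2}{2t}. \tag{2}$$

**Proof.** We divide the argument into three parts.

*Part I: An embedding of $C^*(\psi,0)$.* There are radii $0<\delta'<\delta\le\sigma$ such that, with $N=\psi^0\cap\bar B_\delta$ and $N_-=N\setminus B_{\delta'}$, the restriction

$$H^*(N,N\setminus\{0\})\to H^*(N,N_-) \tag{3}$$

is injective. For a strict local minimizer, choose $\delta$ so that $N=\{0\}$. Otherwise take a model $(\hat\psi,\epsilon')$ of $\psi$ from Lemma 2.3, with $\hat\psi=\psi>-\epsilon'$ on $\bar B_\delta$. The isomorphism $C^*(\psi,0)\to H^*(\hat\psi^0,\hat\psi^{-\epsilon'})$ factors through $H^*(\hat\psi^0,\hat\psi^0\setminus B_{\delta'})$, and excision gives the claim.

Let $\beta=\min\{\epsilon,t\delta'^2/2\}$, so that $N_-\subset\hat\varphi^{-\beta}$. Put $\theta_w=\hat\varphi-\chi\langle w,\cdot\rangle$. Take $W=B_\eta$ so small that the hypothesis and Lemma 2.3 apply to all $w\in W$, and that $\eta^2/2t<\epsilon$ and $2\sigma\eta\le\beta$. Consider the compact set

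$$M=\{y:\theta_w(y)\le|w|^2/2t\ \text{ for all }w\in W\}\subset X_+ .$$

It contains $\hat\varphi^{-\beta}$. It also contains $N$, because $-\frac t2|y|^2-\langle w,y\rangle\le|w|^2/2t$. Taking $w=-ty$ shows that every $y\in M$ near $0$ lies in $N$. Hence $H^*(M,M\setminus\{0\})=C^*(\psi,0)$ by excision, and (3) factors through $H^*(M,\hat\varphi^{-\beta})$. By Lemma 2.2(a), this last group is isomorphic to $H^*(M,X_-)$. Therefore

$$C^j(\psi,0)\ \text{ embeds in }\ H^j(M,X_-). \tag{4}$$

*Part II: Projection to the variable $y$.* Let $D=X_+\setminus X_-$ and

$$Z=\{(y,w)\in D\times W:\theta_w(y)\le|w|^2/2t\}.$$

This closed subset of $D\times W$ contains $(M\setminus X_-)\times W$ as a closed subset. The function $w\mapsto\theta_w(y)-|w|^2/2t$ is concave. So over each $y\in D\setminus M$, the fiber of $Z$ is the complement in $W$ of a nonempty open convex set. Such a fiber has $H_c^*=0$, by Proposition 2.1(c),(d). Parts (c)–(e) of that proposition now give

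$$H_c^{n+j}(Z)\cong H_c^{n+j}\big((M\setminus X_-)\times W\big)\cong H^j(M,X_-). \tag{5}$$

*Part III: Projection to the variable $w$.* The fiber of $(D\times W)\setminus Z$ over $w$ is $\{|w|^2/2t<\theta_w\le\epsilon\}$. By Lemma 2.2(c), it has $H_c^j=0$ for $j>k$. Proposition 2.1(c),(e) then shows that the restriction

$$C^j(\varphi,0)\cong H_c^{n+j}(D\times W)\to H_c^{n+j}(Z) \tag{6}$$

is onto for $j\ge k$. Its source vanishes for $j>k$. With (4) and (5), this proves $\operatorname{ind}(\psi,0)\le k$.

Suppose that for some $w\in W$ no critical point satisfies (2). Since $\bar\partial\varphi$ has closed graph, the same is true for all $w$ in some open ball $W'\subset W$. Let $Z'=Z\cap(D\times W')$. By Lemma 2.2(a), its fibers over $W'$ have $H_c^*=0$, so $H_c^*(Z')=0$.

The composite of the isomorphism $H_c^*(D\times W')\to H_c^*(D\times W)$ with (6) factors through $H_c^*(Z')$. Thus (6) is both zero and onto for $j=k$. By (4) and (5), $C^k(\psi,0)=0$. This proves the second assertion. □

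We now return to resolvents. Write $G=\operatorname{gph}T$ and $\bar q=(\bar x,\bar v)$. Points of $G$ are denoted $q=(x,v)$ and $q'=(x',v')$, and

$$\pi_r(q)=v+rx .$$

A *chart* is a relatively open subset of $G$ that contains $\bar q$ and is homeomorphic to a connected open subset of $\mathbb R^n$. Charts exist under (L) by assumption, and under (P) by (1).

Condition $(B_r)$ holds if and only if $\pi_r$ is discrete and open on some chart. Indeed, openness of $\pi_r$ is inner semicontinuity of its inverse, and a discrete fiber meets a compact set in finitely many points.

In setting (L), put

$$\varphi_{r,q}(y)=f(x+y)-f(x)-\langle v,y\rangle+\frac r2|y|^2 .$$

The critical points $y$ of $\varphi_{r,q}-\langle w,\cdot\rangle$ correspond to the points $q'=(x+y,v+w-ry)$ of $G$. These are exactly the points with $\pi_r(q')=\pi_r(q)+w$. Up to a translation and an additive constant, the tilted function is then $\varphi_{r,q'}$.

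**Proposition 2.5 (The index).** *Assume (L), and let $\pi_r$ be discrete and open on a chart $G_0$.*

(a) *The number $k(r)=\operatorname{ind}(\varphi_{r,q},0)$ is independent of $q\in G_0$ and lies in $\{0,\dots,n\}$.*

(b) *If $\pi_s$ is discrete and open on $G_0$ for all $s$ in an interval, then $k(s)$ is constant there.*

(c) *If $k(r)=0$ and $s>r$, or if $k(r)=n$ and $s<r$, then $(B_s)$ holds and $k(s)=k(r)$.*

**Proof.** (a) Let $\Sigma\subset G_0$ be the set where $\pi_r$ is not a local homeomorphism. If $q\notin\Sigma$, each small tilt of $\varphi_{r,q}$ has exactly one critical point near $0$. By Lemma 2.3(b), the index is locally constant on $G_0\setminus\Sigma$. This set is connected, so the index has a single value $k$ there.

If $q\in\Sigma$, choose a small $w$ with $\pi_r(q)+w\notin\pi_r(\Sigma)$. The nearby critical points of this tilt form a nonempty finite set, and all have index $k$. Lemma 2.3(b) gives index $k$ at $q$.

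We have $k\le n$ by Lemma 2.3 and Proposition 2.1(c). Since $\bar v\in\partial f(\bar x)$, the chart contains a pair $q$ for which $v$ is a proximal subgradient at $x$. For large $t$, the origin is a strict local minimizer of $\varphi_{r,q}+\frac t2|\cdot|^2$, and so has index $0$. Lemma 2.4 gives $k\ge0$.

(b) Apply Lemma 2.3(b) to $\varphi_{s,q}$ with $p=\frac{s'-s}2|\cdot|^2$ and $s'$ near $s$. Critical points exist because $k(s)\ge0$, and they all have index $k(s')$. Thus $k(s')=k(s)$.

(c) If $C^0(\varphi_{r,q},0)\ne0$, then $0$ is isolated in its sublevel set, so it is a strict local minimizer.

If $C^n(\varphi_{r,q},0)\ne0$, then in the local model $H_c^n(X_+\setminus X_-)\ne0$. Hence $X_+\setminus X_-$ contains a whole component of the open set $\{\hat\varphi>-\epsilon\}$; otherwise $H_c^n(\{\hat\varphi>\epsilon\})\to H^n_c(\{\hat\varphi>-\epsilon\})$ would be onto. The maximum of $\hat\varphi$ on this component is attained, and only at the critical point $0$. So $0$ is a strict local maximizer.

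In either case the critical groups at every $q\in G_0$ are $\mathbb Z_2$ in degree $k(r)$ and vanish in other degrees. Lemma 2.2 and the exact sequences of triples show that each small tilt of $\varphi_{r,\bar q}$ has exactly $\dim H^{k(r)}(X_+,X_-)=1$ critical point near $0$. This point must be the minimizer, respectively maximizer, of the tilt over a fixed small ball.

Therefore $\langle\pi_r(q')-\pi_r(q),x'-x\rangle$ is nonnegative, respectively nonpositive, for all $q,q'$ near $\bar q$. It follows that $\pi_s$ is injective near $\bar q$, and it is open there by invariance of domain. The origin is still a strict local minimizer, respectively maximizer, of $\varphi_{s,\bar q}$, so $k(s)=k(r)$. □

## 3. Tilt-Stability of the Resolvent

Lemma 2.4 gives an estimate on one branch of the resolvent. A category argument extends it to all branches.

**Lemma 3.1 (Two parameters with the same index).** *Assume (L). Let $a<b$, let $\pi_a$ and $\pi_b$ be discrete and open on a chart $G_0$, and suppose $k(a)=k(b)$. Then every $q\in G_0$ has a neighborhood in which*

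$$\langle\pi_a(q')-\pi_a(q),\ \pi_b(q')-\pi_b(q)\rangle\ge0 . \tag{7}$$

*In that neighborhood, for all $r\in(a,b)$,*

$$|\pi_r(q')-\pi_r(q)|\ge\min\{r-a,b-r\}\,|x'-x| . \tag{8}$$

**Proof.** Let $t=b-a$, and define a continuous function on $G_0$ by

$$h(q)=\langle\pi_a(q),x\rangle-f(x)-\frac a2|x|^2+\frac1{2t}|\pi_a(q)|^2 .$$

With $w=\pi_a(q')-\pi_a(q)$ and $y=x'-x$, expansion gives

$$h(q')-h(q)-\frac1t\langle\pi_b(q),w\rangle=\frac{|w|^2}{2t}-\big(\varphi_{a,q}(y)-\langle w,y\rangle\big).$$

Apply Lemma 2.4 with $\varphi=\varphi_{a,q}$ and $\psi=\varphi_{b,q}$. For each $q\in G_0$ and all small $w$, we obtain a point $q'$, tending to $q$ as $w\to0$, with

$$\pi_a(q')=\pi_a(q)+w,\qquad h(q')\ge h(q)+\frac1t\langle\pi_b(q),w\rangle . \tag{9}$$

Let $\gamma:[0,1]\to G_0$ be any path with $\pi_a(\gamma(s))=w_0+sd$ for some vectors $w_0,d$. Set

$$g(s)=h(\gamma(s)),\qquad m(s)=\frac1t\langle\pi_b(\gamma(s)),d\rangle .$$

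Both functions are continuous. We claim that $m$ is nondecreasing. By Proposition 2.1(b), this will prove (7).

Call $s\in(0,1)$ *good* if, on some open interval about $s$, the function $g$ is convex and $m$ is a selection of its subdifferential. The set $E$ of remaining points is closed in $(0,1)$. It suffices to show that $E$ is empty.

Suppose not. Let $E_i$ consist of those $s\in E$ for which no other point of the $\pi_a$-fiber of $\gamma(s)$ in $G_0$ is at distance less than $1/i$ from $\gamma(s)$. These sets cover $E$ because $\pi_a$ is discrete. They are closed in $E$ because $\pi_a$ is open: a second point of the fiber persists when $s$ is changed slightly. Baire's theorem gives an $i$ and an open interval $J\subset(0,1)$ with $\emptyset\ne J\cap E\subset E_i$.

We show that every $s\in J$ is approached from both sides by points $s'$ satisfying

$$g(s')\ge g(s)+m(s)(s'-s). \tag{10}$$

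Fix a side. If an open interval of good points adjoins $s$ on that side, (10) follows from convexity and continuity. Otherwise $s$ is approached from that side by points $s'\in E_i$. Apply (9) with $q=\gamma(s)$ and $w=(s'-s)d$. The points $q'$ and $\gamma(s')$ lie in the same fiber, and both tend to $\gamma(s)$. Since $s'\in E_i$, they eventually coincide, and (9) becomes (10).

If $g$ were not convex on $J$, there would be a strictly concave quadratic $\ell$ such that $g-\ell$ has a local maximum at some $s\in J$. For nearby $s'$ satisfying (10),

$$m(s)(s'-s)\le\ell(s')-\ell(s)<\ell'(s)(s'-s).$$

The two sides give $m(s)<\ell'(s)$ and $m(s)>\ell'(s)$, which is impossible. So $g$ is convex on $J$, and (10) yields $g'_-(s)\le m(s)\le g'_+(s)$. Every point of $J$ is then good, a contradiction. This proves (7).

Finally put $\Delta=\pi_r(q')-\pi_r(q)$. Inequality (7) reads $\langle\Delta-(r-a)y,\Delta+(b-r)y\rangle\ge0$, or equivalently

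$$\Big|\Delta+\Big(\frac{a+b}2-r\Big)y\Big|\ge\frac{b-a}2|y| .$$

The triangle inequality gives (8). □

**Remark.** Proposition 2.5 and Lemma 3.1 carry over to setting (P), for parameters below any $\rho$ as in (1). Put $e=e_\rho f$. Near $\bar q$, the set $G$ is parameterized homeomorphically by $y=x+v/\rho$, with $v=\nabla e(y)$. For $r<\rho$,

$$\pi_r(q)=\Big(1-\frac r\rho\Big)\big(\nabla e(y)+s(r)y\big),\qquad s(r)=\frac{\rho r}{\rho-r}. \tag{11}$$

The $\mathcal C^1$ function $e$ satisfies (L), and we define $k(r)$ to be its index at $s(r)$. Since $s(r)$ is continuous and increasing, Proposition 2.5(b),(c) remain valid. Since $1-r/\rho>0$, so does (7), and hence (8).

The neighborhood in (8) depends on $q$. We next turn this pointwise estimate into a uniform one.

**Lemma 3.2.** *Assume (P) or (L), and let $\pi_a$ be discrete and open on a chart $G_0$. Let $r\in\mathbb R$ and $\mu>0$. Suppose every $q\in G_0$ has a neighborhood in which*

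- *$\pi_s(q')\ne\pi_s(q)$ for all $q'\ne q$ and all $s$ in the closed interval between $a$ and $r$, and*
- *$|\pi_r(q')-\pi_r(q)|\ge\mu|x'-x|$.*

*Then $\pi_r$ is discrete and open on $G_0$. Moreover, let $0<\mu'<\mu$, $q\in G_0$ and $w\in\mathbb R^n$. If the set*

$$Q=\{q'\in G_0:\ |\pi_r(q')-w|+\mu'|x'-x|\le|\pi_r(q)-w|\}$$

*is compact, then it contains a point $q'$ with $\pi_r(q')=w$. In particular, $(A_r)$ holds with constant $1/\mu'$.*

**Proof.** Discreteness is part of the hypothesis. The homotopy $\pi_s-\pi_s(q)$ shows that $\pi_r$ and $\pi_a$ have the same local degree at $q$. This degree is nonzero, so $\pi_r$ is open.

Let $q'$ minimize $|\pi_r(q')-w|+\mu'|x'-x|$ over $Q$, and hence over $G_0$. Suppose $\pi_r(q')\ne w$. By openness, we can move $q'$ slightly so that its image moves a small distance $\tau$ straight toward $w$. The point $x'$ then moves by at most $\tau/\mu$. The minimized quantity drops by at least $\tau(1-\mu'/\mu)$, a contradiction.

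For the last claim, take a small ball $V$ about $\bar x$ with $S_r(\pi_r(\bar q))\cap\overline V=\{\bar x\}$. As $W$ shrinks to $\pi_r(\bar q)$, the sets $S_r(w)\cap V$ for $w\in W$ are finite and lie uniformly close to $\bar x$. Since $G_0$ is locally compact, $Q$ is compact whenever $q$ is near $\bar q$ and $w\in W$, and its points then have $x'\in V$. This gives the Lipschitz estimate. Taking $q=\bar q$ shows that the values are nonempty. □

Let $\mathcal A$ and $\mathcal B$ be the sets of real $r$ satisfying $(A_r)$ and $(B_r)$, respectively. For $r\in\mathcal A$, let $\kappa(r)$ be the infimum of the Lipschitz constants in $(A_r)$ over all admissible $V$ and $W$.

**Theorem 3.3.** *Assume (P) or (L).*

(a) *The set $\mathcal B\setminus\mathcal A$ has at most $2n$ elements.*

(b) *The set $\mathcal A$ is a union of at most $n+1$ open intervals, and for $r\in\mathcal A$,*
$$\kappa(r)=\frac1{\operatorname{dist}(r,\mathbb R\setminus\mathcal A)},$$
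*with the convention $1/\infty=0$.*

(c) *Condition $(A_r)$ holds if and only if $(B_s)$ holds for all $s$ near $r$ with the same neighborhoods $V$ and $W$.*

**Proof.** Let $r\in\mathcal A$ and $\kappa'>\kappa(r)$. Because the values of the resolvent are finite, its Lipschitz estimate gives a chart in which every $q$ has a neighborhood where $|x'-x|\le\kappa'|\pi_r(q')-\pi_r(q)|$. There,

$$|\pi_s(q')-\pi_s(q)|\ge\big(1/\kappa'-|s-r|\big)|x'-x| .$$

Two points of $G$ with the same $x$ and the same image under $\pi_s$ coincide. So Lemma 3.2 applies whenever $|s-r|<1/\kappa'$. It shows that $\pi_s$ is discrete and open on this one chart, and that $s\in\mathcal A$. This proves the "only if" part of (c), the openness of $\mathcal A$, and the inequality

$$\operatorname{dist}(r,\mathbb R\setminus\mathcal A)\ge1/\kappa(r). \tag{12}$$

In setting (P) fix a large $\rho$, and in setting (L) put $\rho=\infty$. For $0\le j\le n$ let

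$$I_j=\{r\in\mathcal B:\ r<\rho,\ k(r)=j\}.$$

These sets partition $\mathcal B\cap(-\infty,\rho)$. Suppose $a<b$ both lie in $I_j$, and choose a chart that serves for both. By Lemmas 3.1 and 3.2, for every $r\in(a,b)$ the mapping $\pi_r$ is discrete and open on that chart, $r\in\mathcal A$, and

$$\kappa(r)\le1/\min\{r-a,b-r\}. \tag{13}$$

Proposition 2.5(b) gives $k(r)=j$. Thus each $I_j$ is an interval whose interior lies in $\mathcal A$. Conversely, the first paragraph and Proposition 2.5(b) show that $k$ is locally constant on $\mathcal A\cap(-\infty,\rho)$. Hence

$$\mathcal A\cap(-\infty,\rho)=\bigcup_{j=0}^n\operatorname{int}I_j . \tag{14}$$

By Proposition 2.5(c), $I_0$ has no largest element and $I_n$ has no smallest element. So at most $2(n+1)-2=2n$ points of $\mathcal B\setminus\mathcal A$ lie below $\rho$. Since $\rho$ can be taken arbitrarily large, this proves (a) and the first claim in (b).

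By (14), two parameters below $\rho$ in the same component of $\mathcal A$ have the same index. Letting $a$ and $b$ approach the ends of the component, and increasing $\rho$ as needed, we obtain from (13) the reverse of (12).

Finally, suppose $(B_s)$ holds with common neighborhoods for all $s$ near $r$. Then one chart serves for all $s$ near $r$. Take $\rho>r$. By Proposition 2.5(b), $r$ is interior to some $I_j$, so $r\in\mathcal A$. □

We record three consequences.

**Corollary 3.4 (Uniqueness).** *Let $\bar v\in\partial f(\bar x)$.*

(a) *Assume (P) or (L). For all but at most $2n$ values of $r$, if $S_r$ has an at most single-valued localization around $(\bar v+r\bar x,\bar x)$, then it has a single-valued Lipschitz continuous one.*

(b) *Let $f$ be any locally Lipschitz function. For all but at most $2n$ values of $r$, a single-valued continuous localization of $(\bar\partial f+rI)^{-1}$ around $(\bar v+r\bar x,\bar x)$ is Lipschitz continuous near $\bar v+r\bar x$.*

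**Proof.** In (a), $\pi_r$ is injective on a chart, so $(B_r)$ holds by invariance of domain. In (b), the existence of one such localization makes $\operatorname{gph}\bar\partial f$ a topological $n$-manifold near $\bar q$, so (L) holds. In both cases apply Theorem 3.3(a). □

**Corollary 3.5 (Semialgebraic functions).** *Assume (P) or (L), with $f$ semialgebraic. For all but at most $2n$ values of $r$, the mapping $S_r$ has the Aubin property at $\bar v+r\bar x$ for $\bar x$ if and only if it has an inner semicontinuous localization there.*

**Proof.** The Aubin property gives such a localization. Conversely, take one with $V$ and $W$ small open balls. Its graph is semialgebraic of dimension $n$. So for some integer $m$, its values have at most $m$ points over a dense subset of $W$. Inner semicontinuity extends this bound to all of $W$. Thus $(B_r)$ holds, and Theorem 3.3(a) applies. □

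**Corollary 3.6 (Global form).** *Let $f\in\mathcal C^1(\mathbb R^n)$, and suppose $\nabla f+rI$ is discrete and open for every $r\in(a,b)$. Then each of these mappings is onto, and*

$$\operatorname{dist}\big(x,(\nabla f+rI)^{-1}(w)\big)\le\frac{|\nabla f(x)+rx-w|}{\min\{r-a,b-r\}}\quad\text{for all }x,w .$$

*In particular, if $\nabla f+rI$ is injective for all $|r|<\mu$, then $|\nabla f(x)-\nabla f(x')|\ge\mu|x-x'|$ for all $x,x'$.*

**Proof.** Use all of $\operatorname{gph}\nabla f$ as the chart. The index is constant on $(a,b)$ by Proposition 2.5(b). Apply Lemmas 3.1 and 3.2 on compact subintervals of $(a,b)$, noting that $Q$ is always compact. □

**Example 3.7 (The bound $2n$ is attained).** Let $p\in\mathcal C^{1,1}(\mathbb R)$ satisfy $p'(0)=0$ and $p''(s)=\sin^2(1/s)$ for $s\ne0$. The function $p'(s)+rs$ is injective near $0$ exactly when $r\ge0$ or $r\le-1$. Its inverse is Lipschitz near $0$ exactly when $r>0$ or $r<-1$.

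For the prox-regular function $f(x)=\sum_{i=1}^n\big(p(x_i)+ix_i^2\big)$ at the origin, all the numbers $-2i$ and $-2i-1$ with $1\le i\le n$ therefore belong to $\mathcal B\setminus\mathcal A$.

**Example 3.8 (Several branches).** On $\mathbb R^2=\mathbb C$ let $f(z)=|z|^2\cos m\vartheta$, where $\vartheta=\arg z$ and $m\ge3$ is an integer. This function is $\mathcal C^{1,1}$, with

$$\nabla f(z)=z\,(2\cos m\vartheta-im\sin m\vartheta).$$

The argument of $\nabla f$ has derivative at most $-1$ with respect to $\vartheta$, and its winding number is $1-m$. So $0\in\mathcal A$ at the origin, while $S_0(w)$ has $m-1$ points for every $w\ne0$.

**Example 3.9 (Lower semicontinuity of $f$ is not enough).** Let $c:\mathbb R\to[0,1]$ be the Cantor function, extended by constants. Choose open $\ell^1$-balls $Q_j\subset\mathbb R^2$, with centers $z^j$ and radii $\delta_j\to0$, whose union is dense. Take their closures pairwise disjoint and disjoint from the set where $x_2$ lies in the Cantor set. Then $c(x_2)$ has a constant value $c_j$ on $Q_j$. Let $C=\mathbb R^2\setminus\bigcup_jQ_j$ and define

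$$f(x)=\begin{cases}4x_1,&x\in C,\\ 4z_1^j+5\delta_j+c_j(x_1-z^j_1),&x\in Q_j .\end{cases}$$

We have $0<f(x)-4x_1<9\delta_j$ on $Q_j$. Hence $f$ is lsc, prox-bounded, and continuous at $0$.

Let $x\in C$ and $s>0$. The segment $\{x_1-s\}\times[x_2-s,x_2+s]$ meets $C$. Otherwise it would lie in one $Q_j$, which would then contain $x$. So every proximal subgradient at $x$ has norm at least $2\sqrt2$.

On the other hand, density and the disjointness of the closures imply that every neighborhood of $x$ meets infinitely many $Q_j$. It follows that at every point of $\mathbb R^2$ there is exactly one limiting subgradient of norm less than $2$, namely $(c(x_2),0)$. For each $r\ne0$, the localized resolvent at $(\bar x,\bar v)=(0,0)$ is therefore

$$S_r(w)=\Big(\frac{w_1-c(w_2/r)}r,\ \frac{w_2}r\Big).$$

It is single-valued and continuous, but it is not Lipschitz near $0$.

## 4. Full Stability of the Resolvent

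We now perturb the function as well. Let $f_u$, for $u$ in an open set $U\subset\mathbb R^d$, be proper lsc functions on $\mathbb R^n$. Assume that for some $\rho>0$ and some open ball $Y$,

$$(y,u)\mapsto P_\rho f_u(y)\ \text{ is single-valued and $K$-Lipschitz on }Y\times U. \tag{15}$$

This is the stability property studied for parametrically prox-regular functions in [10, Thm. 4.6]. Define

$$S(u,r,w)=\big\{x:\ y:=x+(w-rx)/\rho\in Y\ \text{ and }\ x=P_\rho f_u(y)\big\}.$$

Every such $x$ satisfies $w\in\partial f_u(x)+rx$. When (1) holds for $f_u$ on $Y$, these are all the solutions of the localized inclusion with $y\in Y$.

**Theorem 4.1.** *Assume (15), and let $a<b\le\rho$. Suppose $S(u,r,\cdot)$ is finite-valued and inner semicontinuous for each fixed $u\in U$ and $r\in(a,b)$. Then $S$ has the Aubin property, jointly in $(u,r,w)$, at every point of its graph over $U\times(a,b)\times\mathbb R^n$.*

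*More precisely, let $\bar x\in S(\bar u,\bar r,\bar w)$ and $0<\mu<\min\{\bar r-a,b-\bar r\}$. For $(u,r,w)$ and $(u',r',w')$ near $(\bar u,\bar r,\bar w)$, and for $x\in S(u,r,w)$ near $\bar x$,*

$$\operatorname{dist}\big(x,S(u',r',w')\big)\le\frac{|w-w'|+|x|\,|r-r'|}{\mu}+K\Big(1+\frac{\rho-r'}{\mu}\Big)|u-u'| .$$

**Proof.** The convex function $\frac\rho2|\cdot|^2-e_\rho f_u$ has the continuous subgradient selection $\rho P_\rho f_u$ on $Y$. So $e_\rho f_u$ is $\mathcal C^1$ there, with gradient $\rho(I-P_\rho f_u)$. Put

$$G_u=\big\{\big(P_\rho f_u(y),\nabla e_\rho f_u(y)\big):y\in Y\big\}.$$

This set is homeomorphic to $Y$, and (11) holds on it. By hypothesis, $\pi_r$ is discrete and open on $G_u$ for all $r\in(a,b)$.

Apply Proposition 2.5(b) and Lemma 3.1 to $e_\rho f_u$. They give (8) on $G_u$ for every compact subinterval of $(a,b)$, with constants independent of $u$. The minimization argument of Lemma 3.2 therefore applies on each $G_u$ for $r$ near $\bar r$, with $\mu$ in the role of $\mu'$.

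Let $x\in S(u,r,w)$ correspond to $y\in Y$, and let $q'=(x',v')\in G_{u'}$ be the point with the same $y$. Then $|x'-x|\le K|u-u'|$ and

$$\pi_{r'}(q')-w'=(w-w')+(r'-r)x+(\rho-r')(x-x').$$

Form the set $Q$ of Lemma 3.2 in $G_{u'}$ from $q'$, $r'$ and $w'$. When all the data are near their reference values, the points of $Q$ have parameters in a fixed compact ball in $Y$. So $Q$ is compact. We obtain $x''\in S(u',r',w')$ with $\mu|x''-x'|\le|\pi_{r'}(q')-w'|$, and the triangle inequality gives the estimate. □
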